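# Multivariate derivative estimation when only the derivative is smooth

Claude

*Autonomous unpublished manuscript*

**Summary.** Optimal rates for a derivative of a regression function $f$ are usually derived by assuming that all of $f$ is smooth. We let $f$ be rough and estimate a smooth derivative $Lf$, where $L$ is a homogeneous differential operator of order $m$ in $d$ variables with constant coefficients. The design density is unknown and bounded away from 0, and the loss is the $L^2$-error on an interior cube. Let $Lf$, the density and $f$ have Hölder orders $\gamma>0$, $t>0$ and $\beta$, with $0\le\beta\le\min(\gamma,t)$, and put $s=\gamma+m$. We prove that Stone's rate $n^{-\gamma/(2s+d)}$ is attainable if $\beta+t>\kappa s/(2s+d)$ and unattainable if $\beta+t<\kappa s/(2s+d)$. The number $\kappa$ is a dimension attached to the zeros of the symbol of $L$; it is $d-1$ for every partial derivative and 0 for elliptic operators. When $f$ is merely bounded, the minimax rate at and below the threshold is $n^{-2\gamma/(2s+d+\kappa s/t)}$, up to a logarithm, for a class of operators that includes all partial derivatives and all operators of order at most 3. For partial derivatives in this regime, no estimator that uses only the responses in a polynomially shrinking window is rate optimal. The optimal estimators are series fits that omit most cross-terms.

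*Keywords*: Characteristic variety; Derivative estimation; Design density; Minimax rate; Partial fit; Random design

## 1. Introduction

Derivatives of a multivariate regression function $f$ measure marginal effects and curvature, and they enter every plug-in bandwidth. Stone (1982) showed that, if $f$ is $s$ times differentiable, a derivative of order $m$ can be estimated at the rate $n^{-(s-m)/(2s+d)}$ and no faster. Local polynomial fits attain this rate and adapt to the design; see Fan (1992) and Ruppert and Wand (1994). They do so by fitting every term of a Taylor expansion, although only one term is wanted.

Yang and Tschernig (1999) found that most of the terms can be dropped when the design density has two derivatives. Their partial local cubic estimator of $f_{\lambda\lambda}=\partial^2f/\partial x_\lambda^2$ has $5d-1$ terms, and its bias, their equation (4.3), involves only second derivatives of $f_{\lambda\lambda}$ itself. Nevertheless they need all derivatives of $f$ up to order 4. This raises the question whether the omitted cross-derivatives have to exist at all.

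For example, adding $u+x_\lambda v$ to $f$, with $u$ and $v$ arbitrary bounded functions of the other variables, destroys the Taylor expansion but leaves $f_{\lambda\lambda}$ unchanged. If the design density is known this is harmless, because one can divide by it and move the derivative onto a kernel. If it is unknown, a rough term of this kind can combine with a faint ripple in the density to imitate a smooth change in $f$.

We find the smoothness threshold at which Stone's rate is lost, for every homogeneous operator $L$ with constant coefficients, when $f$ is assumed to be no smoother than $Lf$ or the density. For a merely bounded $f$ and a large class of operators we also find the rate below the threshold, up to a logarithm. Suppose, for instance, that $f_{\lambda\lambda}$ and the density have two derivatives and that $f$ is only bounded. Then the usual rate $n^{-2/(d+8)}$ for $f_{\lambda\lambda}$ is attainable in integrated error exactly when $d\le10$. Another finding is that, for partial derivatives of a bounded $f$, local regression is not rate optimal at or below the threshold. The rough part of $f$ extends along whole lines, and distant responses help to remove it.

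We know of no earlier minimax result for this problem. The closest work is that of Kennedy *et al.* (2024) on a smooth treatment effect with rough nuisance functions, which builds on the higher order influence functions of Robins *et al.* (2008). Their exponent is formally ours with $m=0$ and $\kappa=d$. Their estimator is local, and its optimality requires further conditions on the covariate density. Liu and Neykov (2026) treat global losses in that problem, and Hou and Li (2026) and Aronow and Lopatto (2026) show that a rough design can slow the estimation of treatment effects and of variances. In our problem the nuisance is a solution of a differential equation, and one unknown density both causes the bias and must be inverted to correct it. Doumèche (2026) gives minimax rates for $f$ itself when $f$ is smooth and $Lf$ is small, which is a different question.

Section 2 sets up the problem and defines the dimension $\kappa$. Section 3 states the optimal rates. Section 4 describes a partial series fit and its bias, and Section 5 computes the fit from data. Section 6 lists what remains open. The assumptions and the proofs of the upper bounds are in Appendix A, and the lower bounds are in Appendix B.

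## 2. Background

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,Y)$, where

$$Y=f(\mathbf X)+g(\mathbf X)\epsilon$$

and $\mathbf X$ has an unknown density $p$ on $\Omega=(0,1)^d$. Let $q\ne0$ be a real homogeneous polynomial of degree $m\ge1$, and let $L=q(\partial)$. The derivative $Lf$ is understood in the sense of distributions.

Fix $\gamma>0$, $t>0$ and $\beta\ge0$. Assumptions (1)–(3) of Appendix A say that $Lf$, $p$ and $f$ lie in Hölder balls of orders $\gamma$, $t$ and $\beta$, that $p$ is bounded away from 0 and that the errors have bounded variance. Order $\beta=0$ means that $f$ is bounded and measurable. Write

$$s=\gamma+m,\qquad \sigma=\beta+t .$$

With $S=[1/4,3/4]^d$, the minimax root mean integrated squared error is

$$r_n=\inf_{\widehat{Lf}}\ \sup\ \Big[E\int_S\{\widehat{Lf}(\mathbf x)-Lf(\mathbf x)\}^2\,\mathrm d\mathbf x\Big]^{1/2},$$

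the supremum being over all models that satisfy the assumptions. Stone's rate is $n^{-\gamma/(2s+d)}$. Below, $c$ and $C$ denote positive constants that depend on neither $n$, the bandwidth nor the particular model.

The wave $\exp(\mathrm i\zeta\cdot\mathbf x)$ is annihilated by $L$ when $q(\zeta)=0$. For $\xi\in\mathbb R^d$ let $\varrho(\xi)$ be the distance from $\xi$ to $\{\zeta\in\mathbb C^d:q(\zeta)=0\}$, as in Hörmander (1983), chapter 11. This function is even, 1-Lipschitz, homogeneous of degree 1 and at most $|\xi|$. We define the *characteristic dimension* of $L$ by

$$\kappa=\limsup_{J\to\infty}\frac{\log N(J)}{\log J},\qquad N(J)=\operatorname{vol}\{\xi:|\xi|\le J,\ \varrho(\xi)\le1\}.$$

We call $L$ *regular* if, for all $J\ge1$ and $\xi_0\in\mathbb R^d$,

$$N(J)\ge cJ^\kappa,\qquad \operatorname{vol}\{\xi:|\xi-\xi_0|\le J,\ \varrho(\xi)\le1\}\le CJ^\kappa .\tag{2.1}$$

*Lemma 1.*

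(a) The second inequality in (2.1) always holds with $d-1$ in place of $\kappa$. Hence $\kappa\le d-1$.

(b) If $q$ changes sign or has a real linear factor, then $L$ is regular and $\kappa=d-1$.

(c) If, in some orthogonal co-ordinates, $q$ is a function of $r$ variables with no real zero in these variables except 0, then $L$ is regular and $\kappa=d-r$.

Thus every partial derivative, pure or mixed, is regular with $\kappa=d-1$, and so is the wave operator. Every operator of order 2 or of odd order is regular. Elliptic operators have $\kappa=0$. All others have $\kappa\ge1$, since $q$ then vanishes on a real line.

## 3. Optimal rates

The first theorem holds for every $L$, whether regular or not.

*Theorem 1.* Under assumptions (1)–(3), the following hold.

(a) If $\beta\le\gamma$ and $\beta+t>\kappa s/(2s+d)$, then $r_n\asymp n^{-\gamma/(2s+d)}$.

(b) If $\beta\le t$ and $\beta+t<\kappa s/(2s+d)$, then

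$$\limsup_{n\to\infty}\frac{\log r_n}{\log n}\ \ge\ -\frac{2\gamma}{2s+d+\kappa s/(\beta+t)}\ >\ -\frac{\gamma}{2s+d}.$$

Within the range $\beta\le\min(\gamma,t)$, smoothness of the design therefore substitutes one for one for smoothness of $f$. The total that is needed is at most $\kappa/2$, however large $s$ may be. When $f$ is only bounded, we also obtain the rate on the other side of the threshold.

*Theorem 2.* Under assumptions (1)–(3), let $L$ be regular, $\beta=0$ and $0<t\le\kappa s/(2s+d)$. Then, for all large $n$,

$$\frac{c}{\log n}\,n^{-2\gamma/(2s+d+\kappa s/t)}\ \le\ r_n\ \le\ C\,n^{-2\gamma/(2s+d+\kappa s/t)} .$$

If $t=\kappa s/(2s+d)$, then $r_n\asymp n^{-\gamma/(2s+d)}$.

By theorem 1 with $\beta=0$, an elliptic $Lf$ can be estimated at Stone's rate for every $t>0$. For every other operator, the best attainable exponent tends to 0 with $t$.

Taking $s=4$ and $\kappa=d-1$ gives the case from which we started.

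*Corollary 1.* Under assumptions (1)–(3), let $Lf=f_{\lambda\lambda}$, $\gamma=t=2$ and $0\le\beta\le2$.

(a) If $d\le10$, then $r_n\asymp n^{-2/(d+8)}$, even for $\beta=0$.

(b) If $d\ge11$, this rate is attainable for $\beta>2(d-10)/(d+8)$ and unattainable for $\beta<2(d-10)/(d+8)$. For $\beta=0$ the rate is $n^{-4/(3d+6)}$, up to a factor $\log n$.

For $0<H\le1$, call an estimator *$H$-local* if its value at $\mathbf x$ uses $Y_i$ only when $\max_\lambda|X_{i\lambda}-x_\lambda|\le H$. It may be non-linear and may use all the design points. Let $r_n(H)$ be the minimax risk among these estimators, so that $r_n=r_n(1)$.

*Theorem 3.* Under assumptions (1)–(3), let $L$ be regular with $\kappa=d-1\ge1$, and let $\beta=0$ and $t<s$. Given $H=H_n$, let $h_0$ solve

$$n^2\max(H,h_0)\,h_0^{2s+d+\kappa s/t}=1 .$$

Then $r_n(H)\ge ch_0^\gamma/\log n$ for all large $n$. In particular, $r_n(H)/r_n$ grows at least like a power of $n$ in each of the following cases:

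(a) $t\le\kappa s/(2s+d)$ and $H\le n^{-\varepsilon}$ for some $\varepsilon>0$;

(b) $t<\kappa s/(2s+d-1)$ and $H=O(n^{-1/(2s+d)})$.

Case (b) contains a range of $t$ in which Stone's rate is attainable, but not by any fit on a window of the usual size.

## 4. Partial series estimation

We identify $\Omega$ with the torus and use the basis $\exp(\mathrm i\xi\cdot\mathbf x)$, $\xi\in\Gamma=2\pi\mathbb Z^d$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\Omega)$ or the operator norm. Fix smooth functions $\chi,\chi_1:\Omega\to[0,1]$ with compact support, such that $\chi=1$ near $S$ and $\chi_1=1$ on the support of $\chi$. Put

$$F=\chi f,\qquad \tilde p=\chi_1p+1-\chi_1 .$$

These are periodic functions of Hölder orders $\beta$ and $t$, and $\tilde pF=\chi pf$.

Throughout Sections 4 and 5 and Appendix A, $\kappa'$ is a number in $(\kappa,d)$; if $L$ is regular we also allow $\kappa'=\kappa$. We suppose there that

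$$\beta\le\gamma,\qquad d\sigma<\kappa's ,\tag{4.1}$$

which implies that $\sigma<s$. For a bandwidth $h\le\frac12$, define

$$k=h^{-s/\sigma},\qquad \Xi=\{\xi\in\Gamma:\ |\xi|^\sigma\,\bar\varrho(\xi)^{s-\sigma}\le(2/h)^s\},\qquad \bar\varrho=\max(1,\varrho).$$

The set $\Xi$ contains all frequencies up to $2/h$. It reaches frequencies of order $k$, but only near the zeros of $q$. For $f_{\lambda\lambda}$ we have $\varrho(\xi)=|\xi_\lambda|$, so a term that oscillates very rapidly in the other variables is kept only if it varies slowly in $x_\lambda$.

Let $V$ be the space of real trigonometric polynomials with frequencies in $\Xi$. Write $M=|\Xi|$ for its dimension and $\Pi$ for the orthogonal projection on it. The least squares fit of $F$ in $V$, with weight $\tilde p$, is

$$F^*=T^{-1}b,\qquad Tv=\Pi(\tilde pv),\qquad b=\Pi(\tilde pF).$$

Let $P$ be the projection on the frequencies $|\xi|\le1/h$.

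*Theorem 4.* Under assumptions (1) and (2) and condition (4.1),

$$M\le Ck^{\kappa'},\qquad \|F^*-F\|\le Ck^{-\beta},\qquad \|P(F^*-F)\|\le Ch^s .$$

The fit may be far from $F$, but its low frequencies are as accurate as if $f$ had $s$ derivatives. We therefore smooth before differentiating. Let $K$ be a kernel whose Fourier transform $\varphi:\mathbb R^d\to[0,1]$ is smooth and even, equals 1 for $|\xi|\le\frac12$ and vanishes for $|\xi|\ge1$. With $K_h=h^{-d}K(\cdot/h)$ and an estimator $\hat F$ of $F^*$, we set

$$\widehat{Lf}=L(K_h*\hat F).\tag{4.2}$$

## 5. Implementation

Inverting an empirical Gram matrix introduces a bias of its own. We avoid it by using separate subsamples for separate factors, as in Newey and Robins (2018). Let $D_{\mathbf x}\in V$ satisfy $\langle v,D_{\mathbf x}\rangle=v(\mathbf x)$ for $v\in V$, so that $\|D_{\mathbf x}\|^2=M$. A subsample $I_j$ of size $n_j$ gives the unbiased estimators

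$$\hat b_j=\frac1{n_j}\sum_{i\in I_j}\chi(\mathbf X_i)Y_iD_{\mathbf X_i},\qquad \hat T_jv=\frac1{n_j}\sum_{i\in I_j}\chi_1(\mathbf X_i)v(\mathbf X_i)D_{\mathbf X_i}+\Pi\{(1-\chi_1)v\}.$$

With $B$ the constant in assumption (1), put $\theta=1-B^{-2}$, $\theta_1=(1+\theta)/2$ and $j_n=\lceil\log^2n\rceil$.

Above the threshold there are fewer terms than observations, and we repeatedly fit the residuals. This is $L_2$-boosting (Bühlmann and Yu, 2003) with fresh data at each step, as in multilevel Monte Carlo approximation (Krieg, 2019). Take disjoint subsamples of sizes $n_j=\lfloor n/(2j^2)\rfloor$, $j\le j_n$. Start from $\hat F_{j_n}=0$ and compute

$$\hat F_{j-1}=\hat F_j+B^{-1}(\hat b_j-\hat T_j\hat F_j),\quad j=j_n,\ldots,1,\qquad \hat F=\hat F_0 .\tag{5.1}$$

Below the threshold the number of terms may far exceed $n$. We then also omit most entries of the Gram matrix, in the spirit of the banding of Bickel and Levina (2008). Take three disjoint subsamples of size $\lfloor n/3\rfloor$ and let $k_0=k^{1/2}$. Obtain $\bar T$ by multiplying the $(\xi,\xi')$ entry of $\hat T_1$ by $\varphi\{(\xi-\xi')/k_0\}$. Put

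$$\hat A=B^{-1}\sum_{r=0}^{j_n}(I-\bar T/B)^r$$

if $\|I-\bar T/B\|\le\theta_1$, and $\hat A=0$ otherwise. One Newton step for the inverse gives

$$\hat F=(2\hat A-\hat A\hat T_2\hat A)\,\hat b_3 .\tag{5.2}$$

Each row of $\bar T$ has few non-zero entries because $\Xi$ is thin. This is why $T$ can be estimated accurately enough at the given smoothness of $p$.

*Theorem 5.* Under assumptions (1)–(3) and condition (4.1), the estimator (4.2) satisfies $E\int_S(\widehat{Lf}-Lf)^2\le Ch^{2\gamma}$ for all large $n$ in each of the following cases:

(a) $\sigma>\kappa's/(2s+d)$, $h=n^{-1/(2s+d)}$ and $\hat F$ is given by equation (5.1);

(b) $L$ is regular, $\kappa'=\kappa$, $\beta=0$, $t\le\kappa s/(2s+d)$, $h=n^{-2/(2s+d+\kappa s/t)}$ and $\hat F$ is given by equation (5.2).

## 6. Conclusion

The cross-derivatives that a partial fit ignores need not exist. For $\beta\le\min(\gamma,t)$, the threshold for Stone's rate is $\beta+t=\kappa s/(2s+d)$, where $\kappa$ measures how many oscillations the operator cannot see. For regular operators and bounded $f$, the minimax exponent is now known for every $t>0$.

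Several questions remain. Below the threshold we have only a lower bound when $\beta>0$ or $L$ is not regular. Equality at the threshold is decided only in the setting of theorem 2, and the bounds in that theorem differ by a logarithm. We have not determined the threshold for $\beta>\min(\gamma,t)$, nor treated pointwise loss. The estimators use the smoothness orders and the constant $B$, and their finite sample behaviour has not been studied.

## Appendix A

For $r=r_0+r_1$, with $r_0$ an integer and $0<r_1\le1$, let $\|u\|_{C^r}$ be the largest among the suprema of the derivatives of $u$ up to order $r_0$ and the $r_1$-Hölder constants of those of order $r_0$. Let $\|u\|_{C^0}=\sup|u|$, with $u$ measurable. For a fixed $B\ge2$ we assume the following.

(a) The density satisfies $B^{-1}\le p\le B$ and $\|p\|_{C^t}\le B$ on $\Omega$ (assumption 1).

(b) The regression function satisfies $\|f\|_{C^\beta}\le B$ and $\|Lf\|_{C^\gamma}\le B$ on $\Omega$ (assumption 2).

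(c) The error $\epsilon$ is independent of $\mathbf X$, with mean 0 and variance 1, and $|g|\le1$ (assumption 3).

We use two standard facts. First, $K$ has integral 1 and vanishing moments, so Taylor's theorem gives, for periodic $u$, $r\ge0$ and $J>0$,

$$\sup|u-K_{1/J}*u|\le CJ^{-r}\|u\|_{C^r}.\tag{A.1}$$

The function $K_{1/J}*u$ has only frequencies $|\xi|<J$.

Second, let $\varrho(\xi)>0$ and $\zeta\in\mathbb C^d$ with $|\zeta|\le\varrho(\xi)$. The roots of $z\mapsto q(\xi+z\zeta)$ have modulus at least 1, so $|q(\xi+\zeta)|\le2^m|q(\xi)|$. Cauchy's estimates for $q^{(\alpha)}=\partial^\alpha q$ then give

$$|q^{(\alpha)}(\xi)|\le C\varrho(\xi)^{-|\alpha|}|q(\xi)|,\qquad |q(\xi)|\ge c\varrho(\xi)^m ,\tag{A.2}$$

the second inequality being a case $|\alpha|=m$ of the first (Hörmander (1983), lemma 11.1.4).

*Proof of lemma 1.* (a) Choose a finite set $\mathcal V\subset\{v\in\mathbb R^d:q(v)\ne0\}$ on which no non-zero polynomial of degree at most $m$ vanishes identically. Suppose that, for every $v\in\mathcal V$, all roots of $z\mapsto q(\xi+zv)$ have modulus above $C_0$. Then

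$$|q(\xi+v)/q(\xi)-1|\le(1+1/C_0)^m-1,\qquad v\in\mathcal V .$$

If $C_0$ is large, equivalence of norms on polynomials gives $|q(\xi+\zeta)/q(\xi)-1|<1$ for all complex $|\zeta|\le1$. Hence $\varrho(\xi)>1$.

So $\{\varrho\le1\}$ is covered by finitely many sets, one for each $v$, on which $z\mapsto q(\xi+zv)$ has a root of modulus at most $C_0$. Such a set meets each line of direction $v$ in bounded length, because $q$ has exactly $m$ complex roots along that line. Fubini's theorem gives the claim.

(b) By (a), only $N(J)\ge cJ^{d-1}$ is needed. This is clear if $q$ vanishes on a hyperplane. If $q$ changes sign, take a ball $\mathcal B$ and a vector $v$ with $q>0$ on $\mathcal B$ and $q<0$ on $\mathcal B+v$. Each segment from $\xi\in J\mathcal B$ to $\xi+Jv$ contains a zero of $q$, so Fubini's theorem gives $N(CJ)\ge cJ^{d-1}$.

(c) By homogeneity, $\varrho(\xi)$ is comparable with the Euclidean norm of the $r$ variables. Both inequalities in (2.1) follow with $\kappa=d-r$. ∎

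For the proof of theorem 4 we need lemmas 2–4. Put

$$\delta=h^s=k^{-\sigma},\qquad \ell=\log(1/h),\qquad J_R=kR^{1-s/\sigma},\qquad \nu=\frac{\kappa's-d\sigma}{s-\sigma}>0 .$$

Direct calculation gives $h^{-d}(hk)^\nu=k^{\kappa'}$. Sums over $R$ run through $R=1,2,4,\ldots$.

*Lemma 2.* For $J\ge1$ and $\xi_0=0$,

$$\#\{\xi\in\Xi:|\xi-\xi_0|\le J\}\le Ch^{-d}(hJ)^\nu .$$

If $L$ is regular, this holds uniformly in $\xi_0\in\mathbb R^d$.

*Proof.* Surround the points of $\Gamma$ by disjoint unit balls. Since $\varrho$ is Lipschitz and homogeneous, for $R,J\ge1$,

$$\#\{\xi\in\Gamma:|\xi-\xi_0|\le J,\ \varrho(\xi)\le R\}\le CR^d\operatorname{vol}\{\xi:|\xi-\xi_0/(2R)|\le J/R,\ \varrho(\xi)\le1\}\le CR^{d-\kappa'}J^{\kappa'}.$$

The last step uses the definition of $\kappa$, or condition (2.1), when $J\ge R$, and the volume of a ball when $J<R$.

Points of $\Xi$ with $R\le\bar\varrho<2R$ exist only for $R\le2/h$, and they lie within distance $2^{s/\sigma}J_R\ge1$ of the origin. The required number is thus at most

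$$C\sum_RR^{d-\kappa'}\min(J,J_R)^{\kappa'} .$$

The terms increase geometrically while $J_R\ge J$, because $\kappa'<d$, and decrease geometrically afterwards, by condition (4.1). So the sum is at most a constant times the value of the summand at the real $R>0$ for which $J_R=J$. That value is $h^{-d}(hJ)^\nu$. ∎

The next lemma says that $F$ has $s$ derivatives in the directions leading away from the zeros of $q$. Its proof is the usual cut-off iteration from the regularity theory of differential operators. Write $u_\Theta$ for the part of $u$ with frequencies in $\Theta$.

*Lemma 3.* Let $R\ge1$, $J>0$ and $\Theta=\{\xi\in\Gamma:\bar\varrho(\xi)\ge R,\ |\xi|>J\}$. Then $\|F_\Theta\|\le CR^{\beta-s}J^{-\beta}$.

*Proof.* As $|\xi|\ge R$ on $\Theta$, we may assume that $J\ge R/2$. For any smooth $\chi'$ with compact support in $\Omega$, inequality (A.1) gives

$$\|(\chi'f)_\Theta\|\le CJ^{-\beta},\qquad\|(\chi'Lf)_\Theta\|\le CJ^{-\gamma}.$$

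This settles $R=1$. For $R>1$ we have $\varrho\ge R$ on $\Theta$. Leibniz's formula, in transposed form, is

$$\chi'Lf=L(\chi'f)+\sum_{1\le|\alpha|\le m}\frac{(-1)^{|\alpha|}}{\alpha!}\,q^{(\alpha)}(\partial)(f\,\partial^\alpha\chi').\tag{A.3}$$

Take Fourier coefficients, divide by $q(\mathrm i\xi)$ and apply inequalities (A.2):

$$\|(\chi'f)_\Theta\|\le CR^{-m}J^{-\gamma}+CR^{-1}\sum_{1\le|\alpha|\le m}\|(f\,\partial^\alpha\chi')_\Theta\| .$$

Starting from $\chi'=\chi$ and iterating $\lceil s\rceil$ times gives $\|F_\Theta\|\le CR^{-m}J^{-\gamma}+CR^{-s}J^{-\beta}$. The claim follows because $J^{\beta-\gamma}\le CR^{\beta-\gamma}$. ∎

Let $\eta=1-\tilde p/B$, so that $0\le\eta\le\theta$. On $V$ put $U=I-T/B$. Then $Uv=\Pi(\eta v)$, $U$ is self-adjoint, $\|U\|\le\theta$ and $T^{-1}=B^{-1}\sum_{r\ge0}U^r$. Let $Q_J$ be the projection on the frequencies $|\xi|>J$.

*Lemma 4.* For $r\ge0$ and $J\ge2/h$,

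$$\|Q_JU^rP\|+\|Q_J\,\tilde p\,U^rP\|\le C\theta_1^rJ^{-t}.\tag{A.4}$$

For $r\ge0$ and $1\le J\le2^{s/\sigma}k$,

$$\sup_{\mathbf x}\|PU^r(I-Q_J)D_{\mathbf x}\|^2\le C\theta_1^{2r}h^{-d}\{1+\ell^2J^{-2t}(hJ)^\nu\}.\tag{A.5}$$

*Proof.* Let $J'=J/(2r+2)$ and $Q^{(i)}=Q_{J/2+iJ'}$, so that $Q^{(0)}P=0$ and $Q^{(r+1)}=Q_J$. Multiplication by $K_{1/J'}*\eta$ shifts frequencies by less than $J'$. Hence, by inequality (A.1),

$$\|Q^{(i+1)}(\eta v)\|\le\theta\|Q^{(i)}v\|+CJ'^{-t}\|v\| .$$

As $\Pi$ commutes with $Q^{(i)}$, induction gives, for $1\le i\le r+1$,

$$\|Q^{(i)}U^iP\|\le\|Q^{(i)}\eta\,U^{i-1}P\|\le Ci\,\theta^{i-1}J'^{-t}.$$

Inequality (A.4) follows from $\tilde p=B(1-\eta)$ and $(r+1)^{t+1}\theta^r\le C\theta_1^r$.

For inequality (A.5), split $(I-Q_J)D_{\mathbf x}$ into its parts on $|\xi|\le2/h$ and on the shells $J''<|\xi|\le2J''$, where $J''=2/h,4/h,\ldots$ and $J''<J$. By lemma 2 and the adjoint form of inequality (A.4),

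$$\|PU^r(I-Q_J)D_{\mathbf x}\|\le C\theta_1^rh^{-d/2}\Big\{1+\sum_{J''}J''^{-t}(hJ'')^{\nu/2}\Big\}.$$

There are $O(\ell)$ terms. They are monotone in $J''$, so each is at most $Ch^t+J^{-t}(hJ)^{\nu/2}$. Finally $\ell h^t$ is bounded. ∎

*Proof of theorem 4.* The bound on $M$ is lemma 2 with $J=2^{s/\sigma}k$.

If $\xi\notin\Xi$ and $R\le\bar\varrho(\xi)<2R$, then $|\xi|>2J_R$ and $|\xi|>2/h$. Since $F^*$ is the best approximation with weight $\tilde p$, lemma 3 gives

$$\|F^*-F\|\le B\|F-\Pi F\|\le C\sum_RR^{\beta-s}J_R^{-\beta}=Ck^{-\beta}\sum_RR^{-st/\sigma}\le Ck^{-\beta}.$$

Next,

$$P(F^*-F)=PT^{-1}\Pi\{\tilde p\,(F-\Pi F)\}.$$

Summing inequality (A.4) over $r$ and taking adjoints gives $\|PT^{-1}\Pi\,\tilde p\,Q_J\|\le CJ^{-t}$ for $J\ge2/h$. Split $F-\Pi F$ into the blocks $R\le\bar\varrho<2R$, $J<|\xi|\le2J$, with $J=2/h,4/h,\ldots$. A block is empty unless $J>J_R$. By lemma 3,

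$$\|P(F^*-F)\|\le C\sum_R\sum_{J>J_R}R^{\beta-s}J^{-\beta-t}\le C\sum_RR^{\beta-s}J_R^{-\sigma}=C\delta\sum_RR^{-t}\le C\delta .\qquad∎$$

*Proof of theorem 5.* We first reduce the theorem to the bound

$$E\|P(\hat F-F^*)\|^2\le C\delta^2.\tag{A.6}$$

Convolve equation (A.3), for $\chi'=\chi$, with $K_h$. The bounded functions $f\partial^\alpha\chi$, $\alpha\ne0$, vanish near $S$, and the derivatives of $K$ decay faster than any power. These terms therefore contribute $O(h^\gamma)$ on $S$. With inequality (A.1), this shows that $|L(K_h*F)-Lf|\le Ch^\gamma$ on $S$. Moreover,

$$\|L\{K_h*(\hat F-F)\}\|\le Ch^{-m}\|P(\hat F-F)\| .$$

As $h^{-m}\delta=h^\gamma$, theorem 4 shows that inequality (A.6) suffices.

For a fixed operator $A$ on $V$, the Hilbert–Schmidt norm satisfies $\|A\|_{\rm HS}^2=\int\|AD_{\mathbf x}\|^2\mathrm d\mathbf x$. Bounding variances by second moments gives, for fixed $v\in V$,

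$$E\|A(\hat T_j-T)v\|^2\le\frac C{n_j}\int\|AD_{\mathbf x}\|^2v(\mathbf x)^2\,\mathrm d\mathbf x,\tag{A.7}$$

$$E\|A(\hat T_j-T)\|_{\rm HS}^2\le\frac{CM}{n_j}\|A\|_{\rm HS}^2,\qquad E\|A(\hat b_j-b)\|^2\le\frac C{n_j}\|A\|_{\rm HS}^2 .\tag{A.8}$$

The first part of (A.8) is inequality (A.7) summed over an orthonormal basis of $V$.

*Case (a).* Here $h^{-d}/n=\delta^2$ and $k^{\kappa'}=n^{1-\varepsilon}$ for some $\varepsilon>0$. Hence $\varepsilon_n=\max_{j\le j_n}M/n_j\to0$. Put

$$\hat U_j=I-\hat T_j/B,\qquad A_0=P,\qquad A_j=P\hat U_1\cdots\hat U_j,\qquad w_j=\hat b_j-\hat T_jF^* .$$

Recursion (5.1) reads $\hat F_{j-1}-F^*=\hat U_j(\hat F_j-F^*)+w_j/B$, so

$$P(\hat F-F^*)=B^{-1}\sum_{j=1}^{j_n}A_{j-1}w_j-A_{j_n}F^* .\tag{A.9}$$

Let $u_j=E\|A_j\|_{\rm HS}^2$ and $\bar u_j=\sup_{\mathbf x}E\|A_jD_{\mathbf x}\|^2$. By (A.8), $u_j\le(\theta^2+C\varepsilon_n)u_{j-1}$. Thus $u_j\le C\theta_1^{2j}h^{-d}$ for large $n$.

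To bound $\bar u_j$, write

$$A_j=PU^j+\sum_{i=1}^jA_{i-1}(\hat U_i-U)U^{j-i}.$$

The terms of the sum are martingale differences, and $\|U^{j-i}D_{\mathbf x}\|^2\le\theta^{2(j-i)}M$. Inequality (A.7), and inequality (A.5) with $J=2^{s/\sigma}k$, give

$$\bar u_j\le C\theta_1^{2j}\Psi+C\varepsilon_n\sum_{i=1}^j\theta^{2(j-i)}\bar u_{i-1},\qquad \Psi=h^{-d}+\ell^2k^{\kappa'-2t}.$$

Since $\theta<\theta_1$ and $\varepsilon_n\to0$, induction yields $\bar u_j\le2C\theta_1^{2j}\Psi$ for large $n$.

The vector $w_j$ has mean 0 and is independent of $A_{j-1}$. Up to a constant vector, it is the average over $I_j$ of

$$\{\chi(\mathbf X_i)g(\mathbf X_i)\epsilon_i+\chi_1(\mathbf X_i)(F-F^*)(\mathbf X_i)\}D_{\mathbf X_i}.$$

By theorem 4 and $k^{-2\sigma}=\delta^2$,

$$E\|A_{j-1}w_j\|^2\le\frac C{n_j}\big(u_{j-1}+\bar u_{j-1}\|F-F^*\|^2\big)\le Cj^2\theta_1^{2j}\,\frac{h^{-d}+\ell^2k^{\kappa'}\delta^2}n\le Cj^2\theta_1^{2j}\delta^2 .$$

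Also $E\|A_{j_n}F^*\|^2\le Cu_{j_n}=o(\delta^2)$. Minkowski's inequality in equation (A.9) proves inequality (A.6).

*Case (b).* Now

$$n^2\delta^2=h^{-d}k^\kappa,\qquad h^{-d}/n\le\delta^2,\qquad k_0^{-2t}=\delta,\qquad h^{-d}(hk_0)^\nu=h^{\nu/2}n\delta .\tag{A.10}$$

By lemma 2, any ball of radius $k_0$ contains at most $M_0=Ch^{\nu/2}n\delta$ points of $\Xi$.

The mean of $\bar T$ is the operator $v\mapsto\Pi\{(K_{1/k_0}*\tilde p)v\}$. By inequality (A.1) it is within $C\delta^{1/2}$ of $T$. The random part of $\bar T$ is the average of the matrices $\chi_1(\mathbf X_i)Z(\mathbf X_i)$, where $Z(\mathbf x)$ is Hermitian with entries

$$\varphi\{(\xi-\xi')/k_0\}\exp\{-\mathrm i(\xi-\xi')\cdot\mathbf x\},\qquad \xi,\xi'\in\Xi .$$

Its absolute row sums show that $\|Z(\mathbf x)\|\le M_0$. The matrix $\int Z(\mathbf x)^2\mathrm d\mathbf x$ is diagonal, with entries at most $M_0$, so $\|E\{\chi_1(\mathbf X)Z(\mathbf X)\}^2\|\le BM_0$.

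We use the matrix Bernstein inequality (Tropp (2012), theorem 1.4). For independent centred Hermitian $M\times M$ matrices $Z_i$ with $\|Z_i\|\le R$ and $\|\sum EZ_i^2\|\le v$, it states that

$$\operatorname{pr}\Big(\Big\|\sum Z_i\Big\|\ge y\Big)\le2M\exp\{-y^2/(2v+2Ry/3)\}.$$

With $y=n_1\delta^{1/2}$, the event $\mathcal E=\{\|\bar T-T\|\le C\delta^{1/2}\}$ therefore fails with probability at most $2M\exp(-ch^{-\nu/2})$. This is smaller than any power of $1/n$. We always have $\|\hat A\|\le C$. On $\mathcal E$ we have $\|\hat A-T^{-1}\|\le C\delta^{1/2}$ for large $n$.

Condition on the first subsample and write $P(\hat F-F^*)=-\Delta_1-\Delta_2+\Delta_3$, where

$$\begin{aligned}
\Delta_1&=P(\hat A-T^{-1})T(\hat A-T^{-1})b,\\
\Delta_2&=P\hat A(\hat T_2-T)\hat Ab,\\
\Delta_3&=P(2\hat A-\hat A\hat T_2\hat A)(\hat b_3-b).
\end{aligned}$$

On $\mathcal E$ we have $\|\Delta_1\|\le C\delta$. Both parts of (A.8), with $\|P\|_{\rm HS}^2\le Ch^{-d}$ and (A.10), give

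$$E\|\Delta_3\|^2\le Cn^{-1}h^{-d}(1+M/n)\le C\delta^2 .$$

By inequality (A.7), $E\|\Delta_2\|^2\le Cn^{-1}\sup_{\mathbf x}\|P\hat AD_{\mathbf x}\|^2$. The entries of $\hat A$ vanish when $|\xi-\xi'|>j_nk_0$. Hence $P\hat A=P\hat A(I-Q_J)$ for $J=1/h+j_nk_0$, and $J\le k$ for large $n$. On $\mathcal E$,

$$\|P\hat AD_{\mathbf x}\|\le\|PT^{-1}(I-Q_J)D_{\mathbf x}\|+C\delta^{1/2}\|(I-Q_J)D_{\mathbf x}\| .$$

Apply inequality (A.5) to the first term and lemma 2 to the second. Since $J^{-2t}\le\delta$ and $j_n\le C\ell^2$, (A.10) gives

$$\|P\hat AD_{\mathbf x}\|^2\le Ch^{-d}\{1+\ell^2\delta(hJ)^\nu\}\le Ch^{-d}+C\ell^{2+2\nu}h^{\nu/2}n\delta^2\le Cn\delta^2 .$$

Thus $E\|\Delta_2\|^2\le C\delta^2$ on $\mathcal E$. Off $\mathcal E$, all three conditional second moments are at most $CM$, and their contribution is $o(\delta^2)$. This proves inequality (A.6). ∎

## Appendix B

The lower bounds perturb the density and the regression function in a correlated way, an idea used by Robins *et al.* (2009) and Kennedy *et al.* (2024). Their perturbations are independent local bumps. Ours must solve $LG=0$, so they cannot be localized. We take a Gaussian solution and compare the resulting mixtures by integration by parts.

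*Lemma 5.* Let $\sigma<s$. There is $c>0$ such that, for all large $k$ and with $h=(k^\sigma\log k)^{-1/s}$, we have $r_n(H)\ge ch^\gamma$ whenever

$$n^2h^{2s+d}\{H+h+k^{2(\beta-t)}\}\le cN(k).\tag{B.1}$$

*Proof.* *Step 1: a random solution.* Take a maximal 1-separated subset $\xi_1,\ldots,\xi_{M_1}$ of $\{\xi:|\xi|\le k,\ \varrho(\xi)\le1\}$. Then $cN(k)\le M_1\le Ck^d$. Choose zeros $\zeta_l$ of $q$ with $|\zeta_l-\xi_l|\le1$. Let $\mathbf e(\mathbf x)\in\mathbb R^{2M_1}$ list the real and imaginary parts of $M_1^{-1/2}\exp(\mathrm i\zeta_l\cdot\mathbf x)$. Each component is annihilated by $L$. The function

$$|\mathbf e(\mathbf x)|^2=M_1^{-1}\sum_l\exp(-2\operatorname{Im}\zeta_l\cdot\mathbf x)$$

is bounded above and away from 0 on $\Omega$, and its derivatives are bounded, uniformly in $k$.

Let $W$ be the intersection of $\Omega$ with a cube of side $H'\le3$. Majorize its indicator by a smooth bump of width $O(H')$, expand the square and integrate by parts. For $\mathbf y\in\Omega$ this gives

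$$\int_W\{\mathbf e(\mathbf x)^{\rm T}\mathbf e(\mathbf y)\}^2\mathrm d\mathbf x\le\frac{CH'^d}{M_1^2}\sum_{l,l'}(1+H'|\xi_l-\xi_{l'}|)^{-d-1}\le\frac{CH'}{M_1}.\tag{B.2}$$

The last step holds because, by lemma 1(a) and homogeneity, a ball of radius $J\ge1$ contains at most $CJ^{d-1}$ of the $\xi_l$.

Let $\mathbf z$ be standard normal in $\mathbb R^{2M_1}$ and $G=\mathbf z^{\rm T}\mathbf e$. Each $k^{-|\alpha|}\partial^\alpha G(\mathbf x)$ is normal with bounded variance and has gradient in $\mathbf x$ at most $Ck|\mathbf z|$. Also $\operatorname{pr}(|\mathbf z|>k^d)\to0$. A union bound over a grid of mesh $k^{-d-1}$ shows that the event

$$\mathcal G=\{\sup_\Omega|\partial^\alpha G|\le Ck^{|\alpha|}(\log k)^{1/2}\text{ for all }|\alpha|\le s+1\}$$

has probability at least $7/8$ for large $k$.

*Step 2: the models.* Place in $S$ disjoint cubes $S_j=\mathbf x_j+(0,h)^d$, at least $ch^{-d}$ in number. Fix a smooth $\phi_0\ne0$ with compact support in $(0,1)^d$ and $|\phi_0|\le1$. Taking Fourier transforms shows that $L\phi_0\ne0$. For $\omega_j\in[-1,1]$ put

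$$\phi_j(\mathbf x)=\phi_0\{(\mathbf x-\mathbf x_j)/h\},\qquad \phi=\sum_j\omega_j\phi_j,\qquad \psi_j=\phi_j/|\mathbf e|^2,\qquad\psi=\phi/|\mathbf e|^2 .$$

Let $a=c_0k^{-\beta}(\log k)^{-1/2}$ and $\tau=c_0k^{-t}(\log k)^{-1/2}$, so that $a\tau=c_0^2h^s$. Take $g=1$, standard normal errors and

$$f=a(G-\tau\phi),\qquad p=\frac{\exp(\Phi)}{\int_\Omega\exp(\Phi)},\qquad \Phi=\tau\psi G-\tfrac12\tau^2\psi\phi .$$

Then $Lf=-c_0^2h^sL\phi$ does not depend on $\mathbf z$, and $\|Lf\|_{C^\gamma}\le Cc_0^2$.

As $\sigma<s$, we have $1/h\le k$ for large $k$. On $\mathcal G$, for $|\alpha|\le s+1$, it follows that

$$|\partial^\alpha f|\le Cc_0k^{|\alpha|-\beta},\qquad|\partial^\alpha(p-1)|\le Cc_0k^{|\alpha|-t}.$$

By interpolation, $\|f\|_{C^\beta}+\|p-1\|_{C^t}\le Cc_0$. So assumptions (1)–(3) hold on $\mathcal G$ if $c_0$ is a small constant.

For every $\mathbf z$, Jensen's inequality gives $p(\mathbf x)p(\mathbf y)\le\exp\{\Phi(\mathbf x)+\Phi(\mathbf y)-2\int\Phi\}$. The exponent is normal with bounded mean and variance, so

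$$E\{p(\mathbf x)p(\mathbf y)\}\le C.\tag{B.3}$$

*Step 3: one sign cannot be recovered.* Fix $j$ and the other co-ordinates of $\omega$. Let $W$ be the intersection of $\Omega$ with the cube of side $2H+h$ concentric with $S_j$. On $S_j$, an $H$-local estimator depends only on the data $O$ consisting of all the $\mathbf X_i$ and those $Y_i$ with $\mathbf X_i\in W$. With $\epsilon_i=Y_i-f(\mathbf X_i)$, the joint density of $(\mathbf z,O)$ is, up to factors free of $\mathbf z$ and $\omega$,

$$\Lambda=\exp(-|\mathbf z|^2/2)\prod_{i=1}^np(\mathbf X_i)\prod_{i:\,\mathbf X_i\in W}\exp(-\epsilon_i^2/2).$$

Define

$$\mathbf u_i=\tau\psi_j(\mathbf X_i)\,\mathbf e(\mathbf X_i),\qquad \mathbf w_i=\{\tau\psi(\mathbf X_i)+a\epsilon_i1_W(\mathbf X_i)\}\,\mathbf e(\mathbf X_i).$$

Let $\bar{\mathbf u}$, $\bar{\mathbf w}$ and $\mu$ be the conditional means of $\mathbf u_i$, $\mathbf w_i$ and $\mathbf u_i^{\rm T}\mathbf w_i$ given $\mathbf z$, and put $\mathbf v=\sum_i(\mathbf u_i-\bar{\mathbf u})$. Since $\phi_j$ is supported in $W$,

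$$\mathbf u_i^{\rm T}\mathbf w_i=\tau^2(\psi_j\phi)(\mathbf X_i)+a\tau\phi_j(\mathbf X_i)\epsilon_i .$$

Differentiation with $O$ held fixed gives

$$\begin{aligned}
\frac{\partial\log\Lambda}{\partial\omega_j}&=\mathbf z^{\rm T}\mathbf v-\sum_i\mathbf u_i^{\rm T}\mathbf w_i+n\mu,\\
\nabla_{\mathbf z}\log\Lambda&=-\mathbf z+\sum_i(\mathbf w_i-\bar{\mathbf w}),\\
\operatorname{div}_{\mathbf z}\mathbf v&=-n(\mu-\bar{\mathbf u}^{\rm T}\bar{\mathbf w}).
\end{aligned}$$

Therefore $\partial\Lambda/\partial\omega_j+\operatorname{div}_{\mathbf z}(\Lambda\mathbf v)=\Lambda\mathcal S$, where

$$\mathcal S=\sum_{i\ne l}(\mathbf u_i-\bar{\mathbf u})^{\rm T}(\mathbf w_l-\bar{\mathbf w})-\sum_i\{\bar{\mathbf u}^{\rm T}(\mathbf w_i-\bar{\mathbf w})+(\mathbf u_i-\bar{\mathbf u})^{\rm T}\bar{\mathbf w}\}.$$

The large terms $\mathbf z^{\rm T}\mathbf v$ and $\mathbf u_i^{\rm T}\mathbf w_i$ have cancelled.

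The normal density of $\mathbf z$ dominates the other factors, which grow at most exponentially in $|\mathbf z|$. So we may differentiate under $\int\mathrm d\mathbf z$, and the divergence integrates to 0. The derivative in $\omega_j$ of the density of $O$ thus has $L^1$-norm at most $E|\mathcal S|$. Hence the total variation distance between the laws of $O$ for $\omega_j=1$ and $\omega_j=-1$ is at most $\sup_{\omega_j}E|\mathcal S|$.

Given $\mathbf z$, the observations are independent. Two terms of the first sum in $\mathcal S$ are then uncorrelated unless they involve the same pair of indices. The second sum has independent centred terms, whose variances are at most $4E\{(\mathbf u_1^{\rm T}\mathbf w_2)^2\mid\mathbf z\}$ by Jensen's inequality. With inequalities (B.3) and (B.2),

$$\begin{aligned}
E\mathcal S^2&\le Cn^2E(\mathbf u_1^{\rm T}\mathbf w_2)^2\\
&\le Cn^2\tau^2\int_{S_j}\int_\Omega\{\tau^2+a^21_W(\mathbf x)\}\{\mathbf e(\mathbf x)^{\rm T}\mathbf e(\mathbf y)\}^2\,\mathrm d\mathbf x\,\mathrm d\mathbf y\\
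&\le Cn^2h^{2s+d}\{k^{2(\beta-t)}+H+h\}/N(k).
\end{aligned}$$

Under condition (B.1) with $c$ small, the total variation distance is at most $\frac12$.

*Step 4: Assouad's argument* (Tsybakov (2009), chapter 2). Let the $\omega_j$ be independent random signs, independent of $\mathbf z$. Given an $H$-local estimator, let $\hat\omega_j$ be the sign for which $Lf$ is nearer to the estimate in $L^2(S_j)$. Since $\|h^sL\phi_j\|^2=h^{2\gamma+d}\|L\phi_0\|^2$, the integrated squared error is at least

$$ch^{2\gamma+d}\sum_j1(\hat\omega_j\ne\omega_j).$$

By step 3, $\operatorname{pr}(\hat\omega_j\ne\omega_j)\ge\frac14$. Averaging over the admissible models, those with $\mathbf z\in\mathcal G$, gives $r_n(H)^2\ge ch^{2\gamma}(\frac14-\frac18)$. ∎

*Proof of theorem 1.* We always have Stone's lower bound

$$r_n\ge cn^{-\gamma/(2s+d)}\tag{B.4}$$

when $\beta\le s$. To see this, repeat step 4 with $p=1$, $f=c_0h^s\phi$ and $h=n^{-1/(2s+d)}$. Changing one sign gives a Kullback–Leibler divergence of at most $2c_0^2$, and Pinsker's inequality replaces step 3.

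(a) Choose $\kappa'\in(\kappa,d)$ with $\kappa's/(2s+d)<\beta+t$. If necessary, reduce $\beta$ and $t$ by a common factor so that

$$\kappa's/(2s+d)<\sigma<\kappa's/d .$$

After increasing $B$, this only enlarges the class of models. Theorem 5(a) and inequality (B.4) give the claim.

(b) Here $\kappa>0$ and $\sigma<s$. For $0<\kappa''<\kappa$ there are arbitrarily large $k$ with $N(k)\ge k^{\kappa''}$. For these $k$, let $h$ be as in lemma 5 and let $n$ be the largest integer with $3n^2h^{2s+d}\le ck^{\kappa''}$. Since $\beta\le t$, condition (B.1) holds with $H=1$, so $r_n\ge ch^\gamma$. Along this sequence,

$$\frac{\log h}{\log n}\to-\frac2{2s+d+\kappa''s/\sigma}.$$

Let $\kappa''$ increase to $\kappa$. ∎

*Proof of theorem 2.* Condition (4.1) holds with $\kappa'=\kappa$, so the upper bound is theorem 5(b). For the lower bound put $h_0=n^{-2/(2s+d+\kappa s/t)}$ and $k=h_0^{-s/t}$. In lemma 5 we then have $h=h_0(\log k)^{-1/s}$ and

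$$n^2h^{2s+d}\le k^\kappa(\log k)^{-2}=o\{N(k)\}.$$

Hence $r_n\ge ch^\gamma\ge ch_0^\gamma/\log n$. At $t=\kappa s/(2s+d)$, the upper bound matches inequality (B.4). ∎

*Proof of theorem 3.* Again take $k=h_0^{-s/t}$, so that $h=h_0(\log k)^{-1/s}$ and $k^{-2t}=h_0^{2s}\le h_0$. Write $\Sigma=2s+d+\kappa s/t$. Then $n^{-2/\Sigma}\le h_0\le n^{-2/(\Sigma+1)}$, so $\log k\asymp\log n$. The left-hand side of condition (B.1) is at most

$$3n^2h_0^{2s+d}\max(H,h_0)(\log k)^{-2}=3k^\kappa(\log k)^{-2}.$$

Lemma 5 gives the stated bound.

In case (a), $\max(H,h_0)$ is at most a negative power of $n$. So $h_0$ exceeds $n^{-2/\Sigma}$ by a power of $n$, and we compare with theorem 2.

In case (b), only $t>\kappa s/(2s+d)$ remains to be treated, and then $r_n$ has Stone's rate by theorem 1. The condition on $t$ is equivalent to $\Sigma+1>2(2s+d)$. For large $n$ it gives $h_0=n^{-2/(\Sigma+1)}$, which exceeds $n^{-1/(2s+d)}$ by a power of $n$. ∎
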